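# Slow Exact Path Following with Positive Rotor Thrusts for a Quadrotor Carrying a Slung Payload under Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a quadrotor that carries a slung payload after the complete loss of one rotor. Al Lawati and Akhtar proved exponential convergence to a horizontal path under a quasi-static feedback (QSF), with bounded angular velocity. They assume that the state avoids singularities and that the torque is bounded, and they leave the signs of the rotor thrusts unchecked. We first prove both assumptions near any regular steady motion on a closed space curve without vertical tangents. We then determine, apart from borderline cases, which of these curves can be followed slowly and exactly with *nonnegative* thrusts. Assume that the principal inertias satisfy $J_3>J_2$ and that the pendulum frequency is not an integer multiple of the spin rate. If $(J_3-J_2)/J_1>2/3$ and the path turns strictly in a direction fixed by an explicit constant of the vehicle, then at every sufficiently small speed a static feedback gives local exponential convergence, path invariance, a taut cable, and strictly positive bounded thrusts. In the rigid-link model, its domain can be reached from every initial state. Conversely, sufficiently slow exact following is impossible if the inertia ratio is below $2/3$, or if the path turns in the opposite direction anywhere.

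## I. Introduction

A quadrotor that loses a rotor can stay aloft by spinning. If it carries a slung payload, one would like the payload to converge to a prescribed geometric path and remain on it. The remaining rotors can only push, and the rotor opposite the failed one produces zero thrust in level spinning hover. The thrust constraint is therefore active at arbitrarily small speeds.

The healthy slung payload system (SPS) is differentially flat [2], and path following for it is treated in [3]. For a quadrotor without payload, flight after rotor loss is studied in [4]–[7]. Path invariance with a failed or compromised rotor is obtained in [8]–[10] by feedback linearization, with no proof that the commanded thrusts are nonnegative. The simulations in [11] show a persistent error when positivity is imposed.

The closest work is that of Al Lawati and Akhtar [1], who construct a QSF for the faulty SPS and paths of constant height. Their main result, [1, Theorem 3], gives exponential stability of the transverse dynamics *for solutions that remain in the regular domain*, and bounded angular velocity *if the torque is bounded*. Nonnegative thrust is left as a separate check. Section VII shows that the steady motion in their example fails this check.

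We keep the QSF of [1] and redesign its tangential command. Using the timing along a path to remove a control limitation is an idea from the nonminimum phase literature; see [12]. Here the timing is modulated by short pulses synchronized with the spin. Path curvature converts these pulses into a positive bias on the critical rotor.

Our contributions are as follows.

1. **Regularity and bounded torque.** Theorem 4 proves the two assumptions of [1] near regular reference motions, for space curves and for every initial heading and spin rate.
2. **Exact following with positive thrusts.** Theorem 5, the main result, obtains the conclusions of [1] with all three thrusts strictly positive. It applies to slow motion on closed paths, under a nonresonance condition, an inertia condition, and a turning condition.
3. **Recovery.** Theorem 6 shows that, with a rigid link, the domain of this feedback is reachable from every state by bounded nonnegative thrusts.
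4. **Sharpness.** Theorem 7 shows that, for nonresonant vehicles with $J_3>J_2$, the inertia and turning conditions are necessary for slow motion, up to equality. It applies to every controller.

Sections II and III give the model and the problem. Section IV constructs the feedback, Section V analyzes it, and Section VI proves necessity. Section VII discusses an example, and Section VIII concludes.

## II. Modeling

We use the model of [1], in a frame with $e_3$ pointing down. The payload has position $p$ and mass $m_p$. The unit vector $q$ points along a link of length $L$, from the vehicle to the payload. The vehicle has mass $m_q$, inertia $J=\mathrm{diag}(J_1,J_2,J_3)$, attitude $R=[b_1\ b_2\ b_3]$, body angular velocity $\Omega$, and damping $k_\Omega=\mathrm{diag}(k_1,k_2,k_3)>0$. With $M=m_p+m_q$,

$$\ddot p=ge_3-T_cq,\quad m_qL\ddot q=u_tb_3-MT_cq,\quad MT_c=m_qL|\dot q|^2+u_t\langle b_3,q\rangle, \tag{1}$$

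$$\dot R=R\hat\Omega,\qquad J\dot\Omega=\tau-\Omega\times J\Omega-Jk_\Omega\Omega. \tag{2}$$

The link is rigid, and it represents a taut cable when $T_c>0$. With rotor 2 failed, arm length $\ell$, and drag-to-thrust ratio $c_d$,

$$u_t=f_1+f_3+f_4,\qquad \tau=\big(\ell f_4,\ \ell(f_3-f_1),\ c_d(f_1+f_3-f_4)\big).$$

In *spinning hover*, $f_1=f_3=Mg/2$, $f_4=0$, $q=b_3=e_3$, and $\Omega=re_3$, where $r=c_dMg/(J_3k_3)$. Define

$$\kappa=\frac{J_3-J_2}{J_1},\qquad k=\frac{k_1}{r},\qquad \omega=\frac1r\sqrt{\frac{Mg}{m_qL}}.$$

For $\kappa>0$ and $\omega\notin\mathbb Z$, define

$$Y(\varphi)=3+\frac{2\cos(\omega(\varphi-\pi/2))}{\cos(\omega\pi/2)},\qquad S=\int_0^\pi e^{k\varphi}\sin^{\kappa-1}\!\varphi\;Y(\varphi)\,d\varphi. \tag{3}$$

If $\omega<1$, then $Y>0$ on $[0,\pi]$, so $S>0$.

We choose the unit of time so that $r=1$, and put $\mu=\omega^{-2}=m_qL/(Mg)$. The first row of Euler's equation is

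$$\ell f_4=J_1(\dot\Omega_1+k\Omega_1+\kappa\Omega_2\Omega_3). \tag{4}$$

Let $c_0=2c_d/\ell$ and $\xi=J_3(\Omega_3-1)+c_0J_1\Omega_1$. Up to an affine change, this is the internal coordinate of [1]. Eliminating $f_4$ from the third row gives

$$\dot\xi=-k_3\xi+c_d(u_t-Mg)+(J_1-J_2)\Omega_1\Omega_2+c_0J_1\big[(k_3-k)\Omega_1-\kappa\Omega_2\Omega_3\big]. \tag{5}$$

We also use [1, Lemma 2]: for constants $c,C>0$, solutions of (2) satisfy

$$|\Omega(t)|\le Ce^{-ct}|\Omega(0)|+C\sup|\tau|. \tag{6}$$

## III. Problem Formulation

Let $h=(h_1,h_2,h_3)$ be a diffeomorphism from an open set $\mathcal N\subset\mathbb R^3$ onto an open subset of $\mathbb R^2\times\mathbb S$, where $\mathbb S$ is a line or a circle. The path is $\mathcal C=\{h_1=h_2=0\}$, with parameter $s=h_3$ and parametrization $\sigma(s)$. We assume $\partial h_2/\partial p_3>0$ on $\mathcal C$.

A subscript $H$ denotes horizontal projection. Write

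$$\sigma_H'=\lambda\mathbf T,\qquad \mathbf T=(\cos\vartheta,\sin\vartheta,0),\qquad \mathbf N=e_3\times\mathbf T,\qquad \lambda>0.$$

Thus $\vartheta'>0$ means that the path turns in the direction of the spin. Every smooth embedded closed curve without vertical tangents admits such a map $h$, obtained by inverting $p=\sigma(s)+h_1\mathbf N(s)+h_2e_3$ near the curve.

Where $\vartheta'\ne0$, we may take $s$ to be the *affine arc length* of $\sigma_H$, defined by $\lambda^2|\vartheta'|=1$. Then $\det(\sigma_H',\sigma_H'')$ is constant, so

$$\sigma_H'''=-\alpha(s)\sigma_H'$$

for a smooth function $\alpha$. Constant $\dot s$ means horizontal speed proportional to the horizontal curvature to the power $-1/3$. On a horizontal circle, this is constant speed.

**Problem 1.** Find a static feedback and an open forward invariant set of states on which:

- **G1** The payload converges exponentially to $\mathcal C$.
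- **G2** Solutions starting on the path-following manifold remain on it.
- **G3** The payload advances along $\mathcal C$ close to a prescribed speed.
- **G4** The torque and angular velocity are bounded, and the cable is taut.
- **G5** The thrusts $f_1,f_3,f_4$ lie in $(0,f_{\max})$, for a given $f_{\max}>Mg/2$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the small parameters.

## IV. Solution Using a QSF

### A. Coordinates and feedback

Put $z_1^\pitchfork=(h_1,\dot h_1,\dots,h_1^{(5)})$, $z_2^\pitchfork=(h_2,\dot h_2)$, $z^\pitchfork=(z_1^\pitchfork,z_2^\pitchfork)$, and $z^\parallel=(s,\dot s,\dots,s^{(5)})$. As in [1], the QSF imposes

$$h_1^{(6)}=-K_1z_1^\pitchfork,\qquad \ddot h_2=\nu_2:=-K_2z_2^\pitchfork,\qquad s^{(6)}=\nu_3, \tag{7}$$

with gains that make the first two equations exponentially stable. By (1), the second equation amounts to

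$$T_c=\frac{g\,\partial_3h_2+\dot p^\top\nabla^2h_2\,\dot p-\nu_2}{\langle\nabla h_2,q\rangle},\qquad u_t=\frac{MT_c-m_qL|\dot q|^2}{\langle b_3,q\rangle}. \tag{8}$$

The regular domain $\mathcal X_d$ consists of the states where $p\in\mathcal N$, both denominators are positive, and $u_t>0$. There $T_c>0$. The path-following manifold is $\mathcal X^*=\{x\in\mathcal X_d:z^\pitchfork=0\}$.

The vector $Z=(z^\pitchfork,z^\parallel)$ and the equation $\ddot h_2=\nu_2$ determine $p,\dot p,\dots,p^{(5)}$. The flatness relations of [2] read

$$a=ge_3-\ddot p,\quad q=\frac a{|a|},\quad F=Ma+m_qL\ddot q,\quad u_t=|F|,\quad b_3=\frac F{|F|}. \tag{9}$$

Let $\mathcal Z_d$ be the open set of $Z$ for which $p\in\mathcal N$, $\langle\nabla h_2,a\rangle>0$, and $\langle F,a\rangle>0$.

**Lemma 1.** *On $\mathcal X_d$, the map $\Phi:x_r=(p,\dot p,q,\dot q,b_3,\dot b_3)\mapsto Z$ is a diffeomorphism onto $\mathcal Z_d$. Equations (7) determine $f_1,f_3,f_4$ uniquely as smooth functions of the state and $\nu_3$.*

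*Proof.* Under (8), $\ddot p$ is a function of $(p,\dot p,q)$. The next three derivatives introduce $\dot q$, $b_3$, and $\dot b_3$ in turn. Thus $\Phi$ is smooth, and (9) with its derivatives gives a smooth left inverse.

Given $Z\in\mathcal Z_d$, take a curve $p(t)$ with these initial derivatives and with $\ddot h_2=\nu_2$. Then (9) solves (1) and satisfies (8). Hence $\Phi$ is onto.

Finally, $(\tau_1,\tau_2)$ acts injectively on $\ddot b_3$. Among the components of $\dot Z$, it affects only $h_1^{(6)}$ and $s^{(6)}$. Since $d\Phi$ is invertible, so is the resulting $2\times2$ matrix. The triple $(u_t,\tau_1,\tau_2)$ determines the thrusts. ∎

### B. The critical thrust on the path

Consider an arc parametrized by affine arc length. On $\mathcal X^*$, put

$$u=\dot s,\qquad \zeta=(\ddot s,s^{(3)},s^{(4)}),\qquad D\zeta=3\zeta_1+5\mu\zeta_3.$$

We write $O_m$ for a smooth function of $(s,u,\zeta)$ that is $O((|u|+|\zeta|^{1/2})^m)$ near $(u,\zeta)=0$. By Taylor's theorem, differentiation in $s$, $u$, and $\zeta$ lowers $m$ by at most $0$, $1$, and $2$, respectively.

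By (9), $b_3$ is a function of $(s,u,\zeta)$. Define

$$\mathbf t=-\frac{\partial_{\zeta_3}b_3}{|\partial_{\zeta_3}b_3|},\qquad \mathbf n=b_3\times\mathbf t,\qquad \gamma=\langle\dot{\mathbf t},\mathbf n\rangle.$$

Define the spin phase $\varphi$ and the tilt rates $w,y$ by

$$b_1=\mathbf t\cos\varphi+\mathbf n\sin\varphi,\qquad \dot b_3=\frac\lambda g(w\mathbf t+y\mathbf n).$$

Since $\dot b_3=\Omega_2b_1-\Omega_1b_2$ and $\Omega_3=\langle\dot b_1,b_2\rangle$,

$$\Omega_1=\tfrac\lambda g(w\sin\varphi-y\cos\varphi),\quad \Omega_2=\tfrac\lambda g(w\cos\varphi+y\sin\varphi),\quad \Omega_3=\dot\varphi+\gamma. \tag{10}$$

With $\tilde k=k+\dot\lambda/\lambda$, equation (4) becomes the exact identity

$$\frac{g\ell f_4}{\lambda J_1}=(\dot w+\tilde kw)\sin\varphi-(\dot y+\tilde ky)\cos\varphi+\big[(1+\kappa)\dot\varphi+\kappa\gamma\big](w\cos\varphi+y\sin\varphi). \tag{11}$$

**Lemma 2.** *For small $(u,\zeta)$, this frame is well defined, and $u_t=Mg+O_2$, $b_3=e_3+O_2$, $\gamma=u\vartheta'+O_2$. Moreover,*

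$$\mu s^{(5)}=-(1+O_2)w-\zeta_2+\alpha u^3-u\tfrac{\lambda'}{\lambda}D\zeta+O_4, \tag{12}$$

$$\begin{aligned}|y+u\vartheta'D\zeta|&\le C\big(|u|^5+(u^2+|\zeta|)|\zeta|\big),\\ |\dot y+u\vartheta'D\dot\zeta|&\le C\big(|u|^5+(u^2+|\zeta|)(|\zeta|+|\dot\zeta|)\big).\end{aligned} \tag{13}$$

*Proof.* The vectors $\ddot p,p^{(3)},p^{(4)}$ are $O_2$. Linearizing (9) in them gives $u_t=Mg+O_2$ and

$$b_3=e_3-(\ddot p_H+\mu p_H^{(4)})/g+O_4.$$

Hence $\partial_{\zeta_3}b_3=-\mu\sigma_H'/g+O_2$, $\mathbf t=\mathbf T+O_2$, and $\mathbf n=\mathbf N+O_2$.

The vector $F$ is affine in $\zeta_3$, so $F\times\partial_{\zeta_3}F$ does not depend on $\zeta_3$. Neither does $\mathbf n$, which is parallel to it. Thus $\gamma=-\langle\mathbf t,\dot{\mathbf n}\rangle=u\vartheta'+O_2$.

Differentiating $p=\sigma(s)$ three and five times gives

$$\dot b_3=s^{(5)}\partial_{\zeta_3}b_3-\tfrac1g\big[\sigma_H'(\zeta_2-\alpha u^3)+u\sigma_H''D\zeta\big]+O_4,\qquad \sigma_H''=\lambda'\mathbf T+\lambda\vartheta'\mathbf N.$$

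Projection onto $\mathbf t$ gives (12). Projection onto $\mathbf n$ removes $s^{(5)}$ exactly and gives $y=-u\vartheta'D\zeta+O_4$.

At $\zeta=0$, both $b_3$ and $\mathbf n$ are even in $u$, so $y$ is odd in $u$. The remainder therefore has no $u^4$ term. This proves the first bound in (13), and differentiation proves the second. ∎

At $\dot\varphi=1$ and zero speed, the right side of (11) is $\mathcal L_0w+\mathcal L_1y$, where

$$\mathcal L_0w=(w'+kw)\sin\varphi+(1+\kappa)w\cos\varphi,\qquad \mathcal L_1y=-(y'+ky)\cos\varphi+(1+\kappa)y\sin\varphi.$$

Primes denote derivatives in $\varphi$, except on the path data $\sigma,\lambda,\vartheta,\alpha$. On $[0,\pi]$,

$$e^{k\varphi}\sin^\kappa\!\varphi\;\mathcal L_0w=(e^{k\varphi}\sin^{1+\kappa}\!\varphi\;w)',$$

which has integral zero. So $w$ alone cannot make the thrust positive. The necessary bias must come from $y$.

### C. Pulses

Assume $\omega\notin\mathbb Z$, and fix $0<\beta<\min(\kappa,1)$. A function is *antiperiodic* if shifting $\varphi$ by $\pi$ changes its sign. For small $\varepsilon>0$, let

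$$E(\varphi)=c_\varepsilon\varepsilon^\beta(\varepsilon^2+\sin^2\varphi)^{-(1+\beta)/2},\qquad W=E\cos\varphi,$$

with $c_\varepsilon$ chosen so that $\int_{-\pi/2}^{\pi/2}W=2$. Then $c_\varepsilon$ has a positive limit, and $W$ concentrates at $\pi\mathbb Z$ as $\varepsilon\to0$. The mean $\bar E$ of $E$ lies in $[2/\pi,C]$, and

$$E\le C/\varepsilon,\qquad E|\sin\varphi|\le C,\qquad |E'|\le CE/\varepsilon,\qquad |E'\sin\varphi|\le CE. \tag{14}$$

For $z\in\mathbb R^4$, define

$$Az=(z_2,z_3,z_4,-z_3/\mu),\qquad B=(0,0,0,1/\mu)^\top,\qquad Dz=3z_2+5\mu z_4.$$

The eigenvalues of $A$ are $0,0,\pm\mathrm i\omega$. On $2\pi$-periodic functions of mean zero, $(\partial_\varphi-A)^{-1}$ is bounded from $L^1$ to $L^\infty$. Indeed, its multiplier is $(\mathrm in)^{-1}I+O(n^{-2})$, so its kernel is bounded.

Let $z_W$ be the mean-zero periodic solution of $z_W'=Az_W-BW$. It is antiperiodic and bounded uniformly in $\varepsilon$. Moreover,

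$$Y_\varepsilon:=-Dz_W=\frac12\int_0^\pi Y(x)W(\varphi-x)\,dx,$$

because both maps multiply the $n$th Fourier coefficient of $W$, for odd $n$, by $3/(\mathrm in)+2\mathrm in/(\omega^2-n^2)$. Since $Y(0)=Y(\pi)=5$, integration by parts gives

$$Y_\varepsilon'-5W=\frac12\int_0^\pi Y'(x)W(\varphi-x)\,dx.$$

Therefore $Y_\varepsilon$ and $G_\varepsilon:=\mathcal L_1Y_\varepsilon+5W\cos\varphi$ are uniformly bounded. They converge to $Y$ and $\mathcal L_1Y$, locally uniformly on $(0,\pi)$.

**Lemma 3.** *Suppose $S\ne0$, and let $\varsigma=\operatorname{sgn}S$. There is a smooth antiperiodic function $U$, independent of $\varepsilon$, such that for all small $\varepsilon$,*

$$\mathcal L_0W\ge cE-C\varepsilon^\beta,\qquad \mathcal L_0U+\varsigma G_\varepsilon\ge c.$$

*Proof.* Direct differentiation gives

$$\mathcal L_0W\ge E\big[(\kappa-\beta)\cos^2\varphi-(1+k)|\sin\varphi|\big].$$

The bracket exceeds $(\kappa-\beta)/2$ on a fixed neighborhood of $\pi\mathbb Z$. Elsewhere $E\le C\varepsilon^\beta$. This proves the first inequality.

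Put $\Xi_0=e^{k\varphi}|\sin\varphi|^\kappa$. Integration by parts gives $\int_0^\pi\Xi_0\,\mathcal L_1Y=\kappa S$. Take $\Lambda\ge\sup_\varepsilon\|G_\varepsilon\|_\infty$ and a smooth cutoff $0\le\chi\le1$ with compact support in $(0,\pi)$. Set

$$V=-\chi\varsigma\mathcal L_1Y+(1-\chi)\Lambda+2c_1,$$

extended with period $\pi$, where $c_1$ is determined by $\int_0^\pi\Xi_0V=0$. If $\chi=1$ outside a sufficiently small set, then $c_1>0$. Fix such a $\chi$. For small $\varepsilon$, we have $V+\varsigma G_\varepsilon\ge c_1$.

On $(-\pi,\pi)$, define

$$U(\varphi)=\frac1{\Xi_0(\varphi)\sin\varphi}\int_0^\varphi\Xi_0V\,dx.$$

The substitution $x=\varphi t$ shows that $U$ is smooth at $0$, and $\mathcal L_0U=V$. The identity $\int_0^\pi\Xi_0V=0$ gives $U(\varphi-\pi)=-U(\varphi)$ for $0<\varphi<\pi$. Thus $U$ has a smooth antiperiodic extension. ∎

### D. The tangential command

Suppose that $\mathcal C$ is closed, $\kappa>2/3$, and $S\vartheta'>0$ everywhere. Choose $2/3<\beta<\min(\kappa,1)$ and exponents with $1/\beta<m<m'/2<3/2$. For a small speed $v>0$, put $\varepsilon=v^m$ and $\rho=v^{m'}$. Then

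$$\varepsilon^\beta=o(v),\qquad v^3=o(\rho),\qquad \rho=o(\varepsilon^2),\qquad \rho=o(v^2). \tag{15}$$

Let $z=(u-v,\zeta)$ and $A_v=A-v(\lambda'/\lambda)BD$. Define

$$w_*(\varphi,s)=\rho W+v\rho|\vartheta'|U+v^3\alpha E/\bar E.$$

Its mean in $\varphi$ is $v^3\alpha$. Let $z_*(\varphi,s)$ be the mean-zero periodic solution of

$$(1-v\vartheta')\,\partial_\varphi z_*=A_vz_*+B(v^3\alpha-w_*). \tag{16}$$

After division by $1-v\vartheta'$, the coefficients differ from $(A,B)$ by $O(v)$, together with their $s$-derivatives. A Neumann series for the bounded inverse above gives existence, smoothness, and

$$z_*=\rho z_W+O(v^3),\qquad \partial_sz_*=O(v^3),\qquad |\partial_\varphi z_*|\le C\rho(1+E). \tag{17}$$

Put $\tilde z=z-z_*$, and choose $K_4$ such that $A-BK_4$ is Hurwitz. Let $\Pi(s,\varphi,z)$ be the exact value of $s^{(5)}$ given by (12) when

$$w=w_*+K_4\tilde z. \tag{18}$$

Off $\mathcal X^*$, define $\varphi$ as the angle about $b_3$ from the projection of $\mathbf t(s,u,\zeta)$ onto $b_3^\perp$ to $b_1$. Then $\varphi$, $\dot\varphi$, and $\dot\Pi$ are smooth functions of the state. The tangential command is the static feedback

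$$\nu_3=\dot\Pi-(s^{(5)}-\Pi). \tag{19}$$

## V. Stability Analysis

We first allow thrusts of either sign, as in [1]. If $\nu_3=\nu_3(t,z^\parallel)$, then (7) is a closed system for $Z$, linear for the usual tracking commands. It does not involve the heading or the spin.

**Theorem 4.** *Let $\nu_3(t,z^\parallel)$ be locally Lipschitz. Suppose that a solution $Z(t)$, $t\ge0$, of (7) lies in a compact subset of $\mathcal Z_d$, with $\nu_3$ bounded along it. Then, for every initial heading and spin rate, the corresponding closed-loop solution exists for all $t\ge0$ and stays in $\mathcal X_d$. Its angular velocity, torque, and thrusts are bounded.*

*In particular, let $\mathcal C$ be closed, and suppose that the steady motion $s=v_dt$ lies in $\mathcal Z_d$, as it does for all small $v_d$. Let $e_v=(\dot s-v_d,\ddot s,\dots,s^{(5)})$ and $\nu_3=-K_3e_v$, with $K_3$ stabilizing. Then these conclusions hold whenever $|z^\pitchfork(0)|+|e_v(0)|$ is sufficiently small.*

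*Proof.* By Lemma 1, $x_r=\Phi^{-1}(Z)$ remains in a compact set and $\dot x_r$ is bounded. Hence $u_t,\dot b_3,\ddot b_3,\Omega_1,\Omega_2$ are bounded. Differentiating $\Omega_1=-\langle b_2,\dot b_3\rangle$ and $\Omega_2=\langle b_1,\dot b_3\rangle$ gives

$$\dot\Omega_1=\Omega_2\Omega_3-\langle b_2,\ddot b_3\rangle,\qquad \dot\Omega_2=-\Omega_1\Omega_3+\langle b_1,\ddot b_3\rangle. \tag{20}$$

The only forcing term in (5) that is not yet bounded is the one containing $\Omega_2\Omega_3$. By (20), it cancels in the derivative of $\tilde\xi=\xi+c_0J_1\kappa\Omega_1$. Thus $\dot{\tilde\xi}+k_3\tilde\xi$ is bounded, and so is $\Omega_3$.

The state therefore stays in a compact subset of $\mathcal X_d$, and the solution is complete. Equations (20) and (2) bound the torque.

For the last claim, $\{z^\pitchfork=0,\ e_v=0\}$ is a compact subset of $\mathcal Z_d$ that is exponentially stable for (7). ∎

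The next theorem solves Problem 1.

**Theorem 5 (main result).** *Let $\mathcal C$ be closed, and assume*

$$\omega\notin\mathbb Z,\qquad \kappa>2/3,\qquad S\vartheta'>0\ \text{ on }\mathcal C.$$

*Let $s$ be affine arc length, and let $f_{\max}>Mg/2$. For every sufficiently small $v>0$, the feedback (7), (19) has an open forward invariant set $\mathcal U\subset\mathcal X_d$ that meets $\mathcal X^*$. Every solution starting in $\mathcal U$ exists for all $t\ge0$, and:*

1. *$|z^\pitchfork(t)|\le Ce^{-ct}|z^\pitchfork(0)|$. In particular, $\mathcal U\cap\mathcal X^*$ is forward invariant.*
2. *$|\dot s-v|+|\zeta|\le v^2$.*
3. *The cable is taut, and $\Omega=e_3+o(1)$ uniformly as $v\to0$.*
4. *$cv\rho\le f_4=o(1)$ and $f_1,f_3=Mg/2+o(1)$, uniformly as $v\to0$. In particular, $0<f_i<f_{\max}$ for $i=1,3,4$.*

*Proof.* The vector $z^\circ=(z^\pitchfork,s^{(5)}-\Pi)$ obeys an exponentially stable linear equation. We first work on the invariant manifold $\mathcal M=\{z^\circ=0\}$, where (18) holds. By Lemma 1, $(s,\varphi,\tilde z,\Omega_3)$ are coordinates on $\mathcal M$.

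*Step 1: Boundedness.* Start with $|\tilde z|<v^4$ and $|\Omega_3-1|<v^2$. Consider the solution while it remains in the compact set

$$\mathcal B=\{|\tilde z|\le v^3,\ |\Omega_3-1|\le v\}\subset\mathcal M.$$

There $z=\rho z_W+O(v^3)=O(\rho)$. Lemma 2 and (10) give $\dot\varphi=1+O(v)$. Hence the integral of $E(\varphi(t))$ over any time interval of length at most one is bounded by $C$. By (10), (13), (14), and (18),

$$|w|+|\Omega_2|\le C\rho(1+E),\qquad y=O(v^3),\qquad \Omega_1=O(\rho).$$

Equation (5) becomes $\dot\xi=-k_3\xi+O(v^2(1+E))$. It follows that

$$\Omega_3=1+O(v^2),\qquad \dot\varphi=1-v\vartheta'+O(v^2). \tag{21}$$

Equation (12) reads

$$\dot z=A_vz+B(v^3\alpha-w)+O(v^4(1+E)). \tag{22}$$

Subtract $\dot z_*=\dot\varphi\,\partial_\varphi z_*+u\,\partial_sz_*$, and use (16), (17), and (21). This gives

$$\dot{\tilde z}=(A-BK_4)\tilde z+O(v^4(1+E)).$$

Consequently,

$$\tilde z=O(v^4),\qquad \dot{\tilde z}=O(v^4(1+E)). \tag{23}$$

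For small $v$, estimates (21) and (23) prevent the solution from reaching the boundary of $\mathcal B$. They therefore hold for all time.

*Step 2: Positivity of $f_4$.* In (11), we have $\tilde k=k+O(v)$, and the square bracket equals $1+\kappa+O(v)$. By (14), (18), and (23), the terms containing $w$ sum to

$$\rho\mathcal L_0W+v\rho|\vartheta'|\mathcal L_0U+O(v^3E+v^4).$$

Equation (22) gives $\dot z=\rho z_W'+O(v^3(1+E))$. Hence, by (13),

$$y=v\rho\vartheta'Y_\varepsilon+O(v^4),\qquad \dot y=v\rho\vartheta'Y_\varepsilon'+O(v^4(1+E)).$$

The terms containing $y$ therefore sum to $v\rho\vartheta'G_\varepsilon+O(v^3E+v^4)$. Since $\vartheta'=\varsigma|\vartheta'|$, Lemma 3 yields

$$\frac{g\ell f_4}{\lambda J_1}\ge(c\rho-Cv^3)E+cv\rho-C\rho\varepsilon^\beta-Cv^4.$$

By (15), $f_4\ge cv\rho$ for small $v$.

*Step 3: The other thrusts.* The same expansions give $f_4=O(\rho/\varepsilon)$. By (10) and (14), $\Omega_2=O(\rho/\varepsilon)$ and $\dot\Omega_2=O(\rho/\varepsilon^2)$. Thus $\tau_2=O(\rho/\varepsilon^2)=o(1)$. Since $u_t=Mg+O(v^2)$,

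$$f_{1,3}=\tfrac12(u_t-f_4\mp\tau_2/\ell)=\tfrac12Mg+o(1).$$

*Step 4: A full neighborhood.* Fix $v$, and use the coordinates $(z^\circ,s,\varphi,\tilde z,\Omega_3)$ near $\mathcal B$. By smoothness and compactness, the functions and derivatives estimated above differ from their values at $z^\circ=0$ by at most $C_v|z^\circ|$.

If $|z^\circ(0)|$ is sufficiently small, this difference stays below $v^5$. It is then absorbed in every estimate of Steps 1–3. Let $\mathcal U$ be the union of the forward orbits of this open set of initial conditions. It is open and forward invariant. Item 1 follows from (7), and the cable is taut because $\mathcal U\subset\mathcal X_d$. ∎

The set $\mathcal U$ is small, but it can always be reached.

**Theorem 6.** *Under the assumptions of Theorem 5, for small $v$, every state of the rigid-link model (1), (2) can be steered into $\mathcal U$ in finite time with $0\le f_i\le f_{\max}$.*

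*Proof. Step 1: Controllability near hover.* Fix $p_0\in\mathcal C$, and factor out rotations about the vertical through $p_0$. Spinning hover at $p_0$ becomes an equilibrium; linearization about such spinning equilibria follows [5]. Set $f_4=0$ and use $(u_t,\tau_2)$ as inputs.

The linearization splits. The input $u_t$ drives height, vertical speed, and spin, with eigenvalues $0,0,-k_3$. This part is controllable.

Write the horizontal parts of $p-p_0$, $q$, and $b_3$ as complex numbers $P,Q,N$ in the rotating frame. With $\mathsf D=d/dt+\mathrm i$,

$$\mathsf D^2P=-gQ,\quad \mu\mathsf D^2Q=N-Q,\quad \mathsf DN=\Omega_2-\mathrm i\Omega_1,\quad \dot\Omega_1=-k\Omega_1-\kappa\Omega_2.$$

Since $\tau_2$ assigns $\dot\Omega_2$, it suffices to regard $\Omega_2$ as the input. The $(P,Q,N)$ chain is controllable from the right side of the equation for $N$, and has eigenvalues $-\mathrm i$ and $-\mathrm i\pm\mathrm i\omega$. These differ from the eigenvalues of the conjugate chain because $\omega\notin\mathbb Z$.

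At each such eigenvalue $\varpi$, the input coefficient is multiplied by $1+\mathrm i\kappa/(\varpi+k)$, which is nonzero because $k>0$. The remaining mode $-k$ is controllable because $\kappa\ne0$. The Hautus test proves controllability.

A controllable linearization implies small-time local controllability with inputs arbitrarily close to equilibrium [13, Theorem 3.8]. Thus every state near hover can be steered to hover and reached from it. The quotient loses nothing, since waiting in hover produces any initial heading. For small $v$, the set $\mathcal U$ contains such a nearby state.

*Step 2: Stopping the pendulum.* The subsystem $(R,\Omega,q,\dot q)$ is autonomous. Let $\mathcal R$ be the closure of its reachable set. It is forward invariant under all admissible inputs, and $\Omega$ is bounded on it by (6). Hence $|\dot q|$ attains a minimum on $\mathcal R$. Zero thrust preserves $|\dot q|$ and sends $\Omega$ to zero, so some minimizer has $\Omega=0$.

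Suppose that the minimum is positive. With zero thrust, $q$ runs around a great circle. By (1),

$$\tfrac d{dt}|\dot q|^2=\frac{2u_t\langle b_3,\dot q\rangle}{m_qL},\qquad \tfrac d{dt}(q\times\dot q)=\frac{u_t\,q\times b_3}{m_qL}.$$

Unless $b_3$ is normal to the plane of this circle, a short thrust at a time when $\langle b_3,\dot q\rangle<0$ reduces $|\dot q|$. So $b_3$ is normal to that plane at every minimizer with $\Omega=0$.

Now apply $f_1=\epsilon$, $f_3=f_4=0$ for time $t_1/\epsilon$. Then

$$\Omega=\epsilon\Omega^0+O(\epsilon e^{-ct}+\epsilon^2),\qquad \Omega^0=(Jk_\Omega)^{-1}(0,-\ell,c_d)^\top.$$

As $\epsilon\to0$, the final attitude tends to $R(0)\exp(t_1\hat\Omega^0)$. While $|\dot q|$ stays within a factor two of its initial value, $q=-\ddot q/|\dot q|^2+O(\epsilon)$, and the derivatives of $|\dot q|$ and $b_3$ are $O(\epsilon)$. Integration by parts shows that $q\times\dot q$ changes by $O(\epsilon)$. This estimate therefore holds on the whole interval.

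In the limit we obtain a minimizer with $\Omega=0$ and the same plane. For small $t_1>0$, its axis $b_3$ is not normal to that plane, a contradiction. Hence $\mathcal R$ contains a state with $\dot q=\Omega=0$.

*Step 3: Reaching hover.* If $q\ne\pm b_3$ at this state, the input $f_1=f_3=\epsilon$, $f_4=0$ keeps $b_3$ fixed. It swings $q$ through $b_3$ with $\dot q=O(\sqrt\epsilon)$ and $\Omega=O(\epsilon)$.

If $q=-b_3$, arbitrarily short pulses of $f_1$ produce a small nonzero $\dot q$, because they move $b_3$. Zero thrust then carries $q$ to its antipode, while $R$ changes by an arbitrarily small amount.

In every case, $\mathcal R$ contains a rest state with $q=b_3$. Applying $f_1=f_3=Mg/2$, $f_4=0$ shows that it contains a state with $q=b_3$, $\dot q=0$, and $\Omega=e_3$.

The subsystem is invariant under all spatial rotations. By Step 1, such a spinning state can therefore be reached exactly, and its axis can be moved to $e_3$ in finitely many small steps. The full system is then in uniform flight.

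Galilean and translation invariance allow finitely many further applications of Step 1 to remove the velocity and then move the payload to $p_0$. A last application reaches $\mathcal U$. ∎

**Remark 1.** Applying this maneuver and then switching to (7), (19) gives exponential convergence to the path from every initial state. The maneuver is open loop, has no altitude guarantee, and may compress the link. From level uniform flight with a hanging payload, only the spin-up and the small steps near hover are needed, and the cable stays taut.

## VI. Necessity of the Conditions

Fix a closed path and a regular parameter $s$. An *$\eta$-slow motion* is a solution on $[0,\infty)$, with measurable thrusts $f_i\ge0$, that stays in $\mathcal X_d$ and satisfies

$$p(t)\in\mathcal C,\qquad s(t)\to\infty,\qquad 0<\dot s\le\eta,\qquad |(\ddot s,s^{(3)},s^{(4)})|\le\eta\dot s.$$

Such a solution satisfies (8) almost everywhere and lies in $\mathcal X^*$. A change of parameter changes $\eta$ by at most a constant factor. The motions in $\mathcal U\cap\mathcal X^*$ from Theorem 5 are $2v$-slow.

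**Theorem 7.** *Let $\kappa>0$ and $\omega\notin\mathbb Z$. If $\eta$-slow motions exist for arbitrarily small $\eta$, then $\kappa\ge2/3$ and $S\vartheta'\ge0$ everywhere on $\mathcal C$.*

*Proof.* Every component of $\{\vartheta'\ne0\}$ contains a point with $\alpha\ne0$. Otherwise $\sigma_H'''=0$ there, and the component is a bounded arc of a parabola. Such an arc can neither close up nor end at a point of zero curvature. The set $\{\vartheta'\ne0\}$ is nonempty, because $\sigma_H$ is closed and regular.

It thus suffices to fix $s_0$ with $\vartheta'\alpha\ne0$ and prove $\kappa\ge2/3$ and $\varsigma S\ge0$, where now $\varsigma=\operatorname{sgn}\vartheta'(s_0)$. We use affine arc length on a short closed arc about $s_0$ on which $\vartheta'\alpha\ne0$. Below, $o(\cdot)$ refers to $\eta\to0$, uniformly over the motions.

*Step 1: The vehicle spins.* By (9), $u_t=Mg+o(1)$ and $b_3=e_3+o(1)$ along the whole path. Since $0\le f_i\le u_t$, the torque is bounded. By (6), after a transient, $|\Omega|+|\dot\Omega|+|\ddot b_3|\le C$.

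Landau's inequality on a half-line, $\|\dot b_3\|_\infty^2\le C\|b_3-e_3\|_\infty\|\ddot b_3\|_\infty$, gives $\Omega_1,\Omega_2=o(1)$. Equation (5) then gives $\Omega_3=1+o(1)$ after another transient. On a sufficiently late passage through the arc,

$$\dot\varphi=1+o(1),\qquad w=o(1),\qquad |\dot w|\le C. \tag{24}$$

The last bound follows from $\frac d{dt}\langle\dot b_3,\mathbf t\rangle=\langle\ddot b_3,\mathbf t\rangle+\gamma\langle\dot b_3,\mathbf n\rangle$.

Use $\varphi$ as the independent variable, with $s_0$ passed at a phase in $[0,2\pi)$. Put $I_j=[j\pi,(j+1)\pi]$ and $v_j=u(j\pi)$. Since $|\dot u|\le\eta u$, we have $u=(1+o(1))v_j$ on $I_j$ and $v_j\le v_0e^{C\eta|j|}$. Integrating the speed shows that the passage contains all $I_j$ with

$$|j|\le n:=\lfloor c\eta^{-1}\log(1+c\eta/v_0)\rfloor.$$

For each fixed $\delta>0$, using $v_0\le\eta$,

$$e^{-\delta n}\le Cv_0^3\eta^{-3}(1+c)^{-c\delta/\eta}=o(v_0^3). \tag{25}$$

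Let $X=(\zeta,\alpha u^3)$ and $DX=D\zeta$. Define $\hat AX=(X_2,X_3,(X_4-X_2)/\mu,0)$ and $\hat B=(0,0,1/\mu,0)^\top$. Lemma 2 gives

$$X'=\hat AX-\hat Bw+o(|X|+|w|),\quad y=-u\vartheta'(DX+o(|X|)),\quad |y'|\le Cu(|X|+|w|). \tag{26}$$

Finally, put $d_j=\int_{I_j}|w|$ and $\rho_j=d_j+\max_{I_j}|X|$. Then $cv_j^3\le\rho_j\le1$.

*Step 2: Nonnegative thrust forces pulses.* On $I_j$, let

$$\Xi=|\sin\varphi|^\kappa\exp\int_{j\pi}^\varphi\frac{\tilde k}{\dot\varphi},\qquad P=\Xi w\sin\varphi.$$

Multiplying (11) by $\Xi/\dot\varphi$ and using $f_4\ge0$ gives

$$0\le P'-(\Xi y\cos\varphi)'+\kappa\,\frac{\Xi y}{\sin\varphi}+Cv_j\Xi(|w|+|y|). \tag{27}$$

The two middle terms sum to $\Xi\cdot O(|y|+|y'|)$. So $P'\ge-Cv_j\Xi(\rho_j+|w|)$. Since $P$ vanishes at both ends of $I_j$, integration from each end gives

$$|w|\le Cv_j\rho_j|\sin\varphi|^{-1-\kappa}. \tag{28}$$

Let $x\le\pi/2$ be the distance from an end of $I_j$, and regard $w$ as a function of $x$ on that half. Integration from this end also bounds the negative part:

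$$(w\operatorname{sgn}\cos\varphi)^-\le Cv_j\,x^{-1-\kappa}\int_0^xt^\kappa(\rho_j+|w(t)|)\,dt.$$

By Fubini's theorem and $\kappa>0$, its integral over $I_j$ is $O(v_j\rho_j)$. By (28), the integral of $|w|$ outside any fixed neighborhood of the ends is also $O(v_j\rho_j)$. Hence, for each fixed continuous antiperiodic function $H$,

$$\int_{I_j}Hw=H(0)d_j+o(\rho_j),\qquad \int_{I_j}\Xi|w|=o(\rho_j). \tag{29}$$

Let $\Theta$ be the antiperiodic extension of $e^{k\varphi}\sin^{\kappa-1}\varphi$ from $(0,\pi)$. It is locally integrable, and $\Xi/\sin\varphi=(1+o(1))\Theta$. Integrating (27), and using (26) and (29), yields

$$\varsigma\int_{I_j}\Theta\,DX\le o(\rho_j). \tag{30}$$

*Step 3: The pulses control the state.* Every solution of $X'=\hat AX$ has

$$X_1=\beta_0+\beta_1\varphi+\operatorname{Re}(\beta_2e^{\mathrm i\omega\varphi}),\qquad DX=3\beta_0+3\beta_1\varphi-2\operatorname{Re}(\beta_2e^{\mathrm i\omega\varphi}).$$

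Cauchy's integral [14, Eq. 5.12.6] states that, for $\kappa>0$ and complex $\varpi$,

$$\int_0^\pi e^{\varpi\varphi}\sin^{\kappa-1}\!\varphi\,d\varphi=\frac{2^{1-\kappa}\pi e^{\pi\varpi/2}\,\Gamma(\kappa)}{\Gamma\big(\frac{\kappa+1+\mathrm i\varpi}2\big)\Gamma\big(\frac{\kappa+1-\mathrm i\varpi}2\big)}.$$

This is nonzero when $\operatorname{Re}\varpi=k>0$. Thus, for a nonzero solution,

$$\int_{I_j}\Theta\,DX=(-1)^j\big(\tilde\beta_0+\tilde\beta_1j+\operatorname{Re}(\tilde\beta_2e^{\mathrm i\pi\omega j})\big),$$

with coefficients that are not all zero.

This sequence takes both signs for $j\ge0$. Otherwise $\tilde\beta_1=0$, and its partial sums are bounded because $\omega\notin\mathbb Z$. A sequence of one sign with bounded partial sums tends to zero. Since $1$ and $e^{\pm\mathrm i\pi\omega}$ are distinct, this would force $\tilde\beta_0=\tilde\beta_2=0$.

By compactness of the unit sphere and antiperiodicity, there are $N$ and $c$ such that every solution of $X'=\hat AX$ satisfies

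$$\max_{j\le i<j+N}\varsigma\int_{I_i}\Theta\,DX\ge c|X(j\pi)|.$$

Apply variation of constants to (26), and use (30). For the actual motion, we get

$$\rho_j\le C\sum_{i=j}^{j+N-1}(d_i+o(\rho_i)),\qquad -n\le j\le n-N.$$

For fixed $0<\delta\le1$, write $[\rho]=\sum_{|j|\le n}e^{-\delta|j|}\rho_j$, and similarly for $[d]$. By (25), the last $N$ indices contribute $o([\rho])$. Summation therefore gives, for small $\eta$,

$$[\rho]\le C[d], \tag{31}$$

with $C$ independent of $\delta$.

*Step 4: The inertia condition.* By (24), $\max_{I_j}|w|\le C\sqrt{d_j}$. For a large constant $\Lambda$, split $I_j$ at distance $(\Lambda v_j)^{1/\kappa}$ from its ends, and use (28) in the middle. This gives

$$d_j\le C(\Lambda v_j)^{1/\kappa}\sqrt{d_j}+C\rho_j/\Lambda,\qquad\text{hence}\qquad d_j\le C(\Lambda v_j)^{2/\kappa}+C\rho_j/\Lambda.$$

Take $\delta=1$, and fix $\Lambda$ so large that the last term can be absorbed in (31). Then

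$$cv_0^3\le[\rho]\le Cv_0^{2/\kappa}.$$

Since $v_0\to0$, we conclude that $\kappa\ge2/3$.

*Step 5: The turning condition.* Let $\Psi$ be the antiperiodic row solution of $\Psi'=-\Psi\hat A-\Theta D$. It exists because $-1$ is not an eigenvalue of $e^{\pi\hat A}$. By (26),

$$(\Psi X)'=-\Theta\,DX-\Psi\hat Bw+o(|X|+|w|). \tag{32}$$

Identity (32) holds without remainder for $w=W$, when $X$ consists of the last three components of $z_W$ followed by zero. Integrate it over $[0,\pi]$ and let $\varepsilon\to0$. This gives $\Psi(0)\hat B=S/2$.

For the actual motion, (29), (30), and (32) now give

$$\tfrac12\varsigma Sd_j\ge-\varsigma\,\Psi X\Big|_{j\pi}^{(j+1)\pi}-o(\rho_j).$$

Multiply by $e^{-\delta|j|}$ and sum by parts. Using (25) and (31), we obtain

$$\varsigma S[d]\ge-C(\delta+o(1))[d],\qquad [d]>0.$$

Letting $\eta\to0$ and then $\delta\to0$ proves $\varsigma S\ge0$. ∎

**Remark 2.** Suppose that $\kappa>0$, $\kappa\ne2/3$, $\omega\notin\mathbb Z$, and $S\ne0$. By Theorems 5 and 7, a closed path with nonvanishing horizontal curvature admits arbitrarily slow exact motions with nonnegative thrusts *if and only if* $\kappa>2/3$ and $S\vartheta'>0$. A closed path that turns both ways admits no sufficiently slow exact motion.

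## VII. Example

Consider steady motion on a horizontal circle of radius $d^*$, with angular rate $\varpi$ and $h_2=p_3-\text{const}$. Then $|a|>d^*\varpi^2$ and $|\dot q|\le|\varpi|$, while

$$\langle F,a\rangle=|a|\big(M|a|-m_qL|\dot q|^2\big).$$

Theorem 4 therefore applies at *every* speed if $Md^*\ge m_qL$. The example of [1] satisfies this condition, with $Md^*=3.3$ and $m_qL=2.7$.

For this steady motion, (11) holds with $\mathbf t=\mathbf T$, $y=0$, and constant $w$. At $\varphi=\pm\pi/2$, its right side equals $\pm kw$. Hence, if $w\ne0$, the thrust $f_4$ becomes negative during every revolution of $\varphi$.

In [1], the heading rate is about $0.99$ rad/s and the path turns at about $0.67$ rad/s, so $\varphi$ does revolve. The violation is small there, of order $10^{-2}$ N, but it recurs indefinitely.

The parameters of [1] give $\kappa=2$, $k\approx2.48$, $\omega\approx2.88$, and $S\approx1.1e^{k\pi}>0$. Theorem 5 thus applies to their circle, in their direction of travel, at all sufficiently small speeds. Theorem 7 excludes sufficiently slow exact travel in the opposite direction.

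A physical rigid body has $\kappa\le1$, with equality for a flat airframe. When $J_1=J_2$, the inertia condition reads $J_3>\frac53J_1$.

## VIII. Conclusions

We proved the regularity and bounded-torque assumptions of [1] near regular reference motions. For slow motion on closed paths, we constructed a static feedback that retains exponential convergence and path invariance with strictly positive thrusts. For nonresonant vehicles with $J_3>J_2$, its inertia and turning conditions are necessary up to equality.

The results concern the ideal model, without rotor dynamics. We have not quantified the admissible speeds or the size of $\mathcal U$, and we report no simulations. The cases $\kappa\le0$, $\kappa=2/3$, $S=0$, and $\omega\in\mathbb Z$ remain open. So do paths whose curvature vanishes without changing sign, and fast motions with nonnegative thrusts.
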